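\documentclass[a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\st}{\mathsf t}
\newcommand{\dist}{\operatorname{dist}}

\title{Single-Spike Sensitivity and a Sharp Logarithmic Rate\\ for Coupled Hawkes Processes with Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two copies of a balanced mean-field Hawkes network of $2N$ particles, driven by the same Poisson measures. The jump rate is $ax_+$, the leak is $\alpha$, and the resting potential satisfies $\alpha v_0>a$. The limit is a pair of Cox--Ingersoll--Ross (CIR) processes, which stay ordered and coalesce. The finite network behaves differently. If the copies differ by one spike, that is by $N^{-1/2}$, the probability that they later differ by more than $y$ tends to $\frac12e^{-\alpha y/a}$. The separation takes a time of order $\ln N$, whose limit law we compute. For fixed distinct positive initial conditions, we prove that the weak error of the CIR approximation of the pair has exact order $1/\ln N$, and that a uniform approximation on $[0,T]$ is possible if and only if $T=o(\ln N)$. The upper bounds hold for every Lipschitz jump rate. They are also attained by a single network with rate $a|x|$ and $v_0=0$.
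\end{abstract}

\section{Introduction}

A Hawkes process \cite{hawkes} is a point process whose intensity depends on its past events. In neural models the events are spikes, and the intensity is a function of a membrane potential. Such a process can be built by thinning Poisson measures, and its stability is classically studied by running two initial conditions with the same measures \cite{BM}. This construction also gives a precise meaning to a question from neuroscience: what does one extra spike do to a balanced network? See \cite{london} for experiments and \cite{MW} for integrate-and-fire models.

We consider the network of Belmabrouk, Ben Alaya and Erny \cite{BBE}. It has $N$ exciting and $N$ inhibiting particles, which share the potential
\begin{equation}\label{eq:XN}
dX^{N,x}_t=\alpha\big(v_0-X^{N,x}_t\big)dt+\frac1{\sqrt N}\sum_{j=1}^N\int_{\R_+}\1_{\{z\le f(X^{N,x}_{t-})\}}\big(\pi^j_+-\pi^j_-\big)(dt,dz),\qquad X_0^{N,x}=x.
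\end{equation}
Here the $\pi^j_\pm$ are independent Poisson measures on $\R_+^2$ with Lebesgue intensity. When $\sqrt f$ is positive and smooth with bounded derivatives, Erny, L\"ocherbach and Loukianova \cite[Theorem 1.4]{ELL} obtain a diffusion approximation with weak error $O(N^{-1/2})$, in a version of the model with random weights.

The rate $f(x)=ax_+$ is not of this kind, and its limit is the CIR process. Assuming $\alpha v_0>4a$, \cite[Corollary 3.2]{BBE} bounds the weak error at time $T$ by a multiple of $N^{-1/2}e^{T/\eta}+T\eta$, for every $\eta>0$. For fixed $T$, the best choice of $\eta$ gives the order $1/\ln N$. The long-time approximation \cite[Theorem 3.1]{BBE} requires $\ln N\gg T^2$.

It is natural to expect that both logarithms come only from the cut-off used in the proof. We show that they cannot be removed in either of two immediate extensions of these results:
\begin{itemize}
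\item the joint approximation of two solutions of \eqref{eq:XN}, in the model of \cite{BBE};
\item the approximation of one solution, for a general Lipschitz rate $f$.
\end{itemize}
In both cases the optimal rate is $1/\ln N$, and the optimal horizon is $T=o(\ln N)$.

The obstruction is an instability that the limit does not have. Two CIR processes driven by the same white noise coalesce, and an initial gap $\delta$ reaches the size $y$ with probability at most $\delta/y$. In the network, a vanishing gap $\delta_N$ becomes macroscopic with probability tending to one if $N^{-1}\ll\delta_N\ll N^{-1/2}$. For exactly one spike, $\delta_N=N^{-1/2}$, this probability tends to $1/2$.

The mechanism is as follows. The gap moves by steps $\pm N^{-1/2}$, at a rate proportional to its size. The leak pushes it off the lattice $N^{-1/2}\Z$, so it usually jumps over zero. It dies only by landing within a distance of order $1/N$ from zero. This rare event competes on equal terms with a macroscopic excursion. While waiting for either, the gap spends a time of order one on each dyadic scale between $1/N$ and $1$.

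Our upper bound uses the test functions of Yamada and Watanabe \cite{YW} in the way Gy\"ongy and R\'asonyi \cite{GR} did for the Euler scheme. The main contribution is the lower bound. A logarithmic lower bound was recently proved for the strong error of the Euler scheme with a discontinuous diffusion coefficient \cite{euler}. Ours concerns laws, for smooth test functions, and comes with its exact constant. Its proof uses two ideas from fluctuation theory. One is the reduction of a reflected random walk to its ladder heights (see \cite{PW}). The other is the correlation of two renewal densities, which appears in Kemperman's recurrence criterion for oscillating random walks \cite{kemperman}. We need these objects in a singular limit where the walk is almost lattice, and we derive all the required identities.

Section \ref{sec:model} describes the coupled model and Section \ref{sec:main} states the results. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{sec:T1}, \ref{sec:T2} and \ref{sec:T3}. Appendices \ref{sec:A} and \ref{sec:B} contain a Fourier estimate and some a priori estimates.

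\section{Coupled model}\label{sec:model}

Throughout, $\alpha,a>0$ and $h=N^{-1/2}$. Limits are taken as $N\to\infty$, and constants $c,C>0$ do not depend on $N$. For a Lipschitz function $f:\R\to\R_+$, the limit of \eqref{eq:XN} is
\begin{equation}\label{eq:Xbar}
d\bar X^x_t=\alpha\big(v_0-\bar X^x_t\big)dt+\sqrt2\int_0^{f(\bar X^x_t)}W(dt,dz),\qquad \bar X^x_0=x,
\end{equation}
where $W$ is a white noise on $\R_+^2$. The Yamada--Watanabe argument gives a unique strong solution (see \cite[Section 2]{DL}). All initial conditions share the same $\pi^j_\pm$ in \eqref{eq:XN} and the same $W$ in \eqref{eq:Xbar}.

For the lower bounds we assume
\begin{equation}\label{eq:H}
f(x)=ax_+,\qquad \alpha v_0>a.\tag{H}
\end{equation}
We fix $x>0$ and a bounded sequence $\delta_N>0$, and we study the gap
$$D^N_t=X^{N,x+\delta_N}_t-X^{N,x}_t .$$
For a fixed $\delta>0$, the limit gap $\bar D=\bar X^{x+\delta}-\bar X^x$ is the Feller diffusion $d\bar D_t=-\alpha\bar D_tdt+\sqrt{2a\bar D_t}\,dB_t$ \cite[Theorem 3.2]{DL}. It is nonnegative and is absorbed at zero at a finite time $\bar\sigma$. We recall that
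\begin{equation}\label{eq:feller}
\E e^{-\theta\bar D_t}=e^{-\delta\psi_t(\theta)},\qquad \psi_t(\theta)=\frac{\theta e^{-\alpha t}}{1+\theta c_t},\qquad c_t=\frac a\alpha\big(1-e^{-\alpha t}\big).
\end{equation}
In particular $\P(\bar\sigma\le t)=\exp(-\delta e^{-\alpha t}/c_t)$.

We also denote by $Y^N$ the solution of \eqref{eq:XN} with $v_0=0$, $f(y)=a|y|$ and initial condition $\delta_N$. Its generator is
$$A^Ng(y)=-\alpha yg'(y)+aN|y|\big[g(y+h)+g(y-h)-2g(y)\big],$$
and its diffusion limit is again $\bar D$.

\begin{proposition}\label{P0}
Under \eqref{eq:H}, one can couple $D^N$ and $Y^N$ so that, for each $T>0$, they agree on $[0,T]$ with probability at least $1-C(1+T)N^{-c}$. If they agree on $[0,T]$ and $Y^N$ has no jump after $T$, they agree forever.
\end{proposition}

\begin{proof}
The gap decays at rate $\alpha$. It makes each of the jumps $\pm h$ at rate $N|f(X^{N,x+\delta_N})-f(X^{N,x})|$. This rate is at most $aN|D^N|$, with equality while both potentials are positive. Let $Y^N$ follow $D^N$, with additional jumps at the complementary rate, and let it evolve on its own after the first additional jump.

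It remains to show that the potentials stay positive. As in \cite[Lemma 5.4]{BBE}, fix $0<p<\alpha v_0/a-1$. Uniformly in $z\ge N^{-1/4}$, the generator of \eqref{eq:XN} maps $z^{-p}$ to at most
$$p\alpha z^{-p}-p\big[\alpha v_0-a(p+1)(1+o(1))\big]z^{-p-1}\le C .$$
By optional stopping, each potential goes below $N^{-1/4}$ before time $T$ with probability at most $C(1+T)N^{-p/4}$.
\end{proof}

\section{Main results}\label{sec:main}

The first result is an upper bound. It needs neither \eqref{eq:H} nor any positivity of $f$.

\begin{theorem}\label{T1}
Let $f:\R\to\R_+$ be Lipschitz and let $v_0,x_1,x_2\in\R$. For each $N\ge2$, the pairs $(X^{N,x_1},X^{N,x_2})$ and $(\bar X^{x_1},\bar X^{x_2})$ can be coupled so that, for $i=1,2$ and all $T,y>0$,
$$\sup_{t\ge0}\E\big|X^{N,x_i}_t-\bar X^{x_i}_t\big|\le\frac C{\ln N},\qquad
\P\Big(\sup_{t\le T}\big|X^{N,x_i}_t-\bar X^{x_i}_t\big|>y\Big)\le C_y\frac{1+T}{\ln N}.$$
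\end{theorem}

The second result describes what happens on the time scale $\ln N$. We consider three regimes and attach a number $\rho$ to each. Below, $I_0$ and $I_1$ are the modified Bessel functions.
\begin{itemize}
\item[(a)] One spike: $\delta_N=N^{-1/2}$. Then $\rho=1/2$.
\item[(b)] Less than one spike: $\sqrt N\delta_N\to0$ and $2aN\delta_N/\alpha\to\phi\in[0,\infty]$. Then $\rho=1-e^{-\phi}(I_0(\phi)+I_1(\phi))$. This is $0$ for $\phi=0$, and is read as $1$ for $\phi=\infty$.
\item[(c)] Many spikes: $\sqrt N\delta_N\to\infty$, for instance $\delta_N=\delta$ fixed. Then $\rho=1$.
\end{itemize}
Let $\sigma_N=\inf\{t\ge0:|D^N_t|\le N^{-1/2}\}$. It is zero in regimes (a) and (b) for large $N$, and it is tight in regime (c). Let $\ell_N$ be the last jump time of $D^N$, with $\ell_N=0$ if there is none. After $\ell_N$ the two networks emit the same spikes.

\begin{theorem}[Amplification]\label{T2}
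Assume \eqref{eq:H} and one of the regimes (a), (b), (c). For all $y>0$ and $M\in(0,\infty]$,
\begin{equation}\label{eq:T2}
\P\Big(\sup_{\sigma_N\le t\le M\ln N/\alpha}|D^N_t|>y\Big)\longrightarrow\rho\,e^{-\alpha y/a}\Big(1-\exp\Big(-\frac{M}{1-e^{-\alpha y/a}}\Big)\Big).
\end{equation}
Moreover, $\alpha\ell_N/\ln N$ converges in law to $(1-\rho)\delta_0+\rho\,\mathrm{Exp}(1)$. The same statements hold for $Y^N$ in place of $D^N$.
\end{theorem}

In particular, after one extra spike,
$$\P\Big(\sup_{t\ge0}\big|X^{N,x+N^{-1/2}}_t-X^{N,x}_t\big|>y\Big)\longrightarrow\frac12\,e^{-\alpha y/a}.$$
For $N^{-1}\ll\delta_N\ll N^{-1/2}$ the limit is $e^{-\alpha y/a}$. A small fraction of a spike is thus twice as likely to be amplified as a whole one.

\begin{corollary}\label{C1}
Assume \eqref{eq:H} and fix $x,\delta>0$. The pairs $(X^{N,x},X^{N,x+\delta})$ and $(\bar X^x,\bar X^{x+\delta})$ can be coupled so that their uniform distance on $[0,T_N]$ tends to zero in probability if and only if $T_N=o(\ln N)$. The same holds for $Y^N$ and $\bar D$ started from $\delta$.
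\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{T1}. Conversely, suppose that $T_N\ge M\ln N/\alpha$ along a subsequence, with $M>0$. The right side of \eqref{eq:T2} vanishes as its horizon tends to zero. Hence, with probability bounded away from zero, $|D^N|$ exceeds $1$ somewhere in $[\sqrt{\ln N},T_N]$. On this interval $\bar D$ vanishes with probability tending to one. The argument for $Y^N$ is the same.
\end{proof}

The last result shows that the rate of Theorem \ref{T1} is attained at every fixed time. It counts reversals of the order of the two potentials, which never occur in the limit.

\begin{theorem}[Exact weak error]\label{T3}
Assume \eqref{eq:H}, and fix $x,t>0$ and $\delta_N=\delta>0$. Let $g:\R\to\R$ be bounded, Lipschitz and zero on $\R_+$. Then
$$\ln N\,\Big(\E g(D^N_t)-\E g(\bar D_t)\Big)\longrightarrow\frac12\int_0^\infty g(-y)\,\E\Big[e^{-y/c_{t-\bar\sigma}}\1_{\{\bar\sigma<t\}}\Big]\frac{dy}y .$$
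The same statement holds for $Y^N$ in place of $D^N$.
\end{theorem}

The limit is positive for every such $g\ge0$ that is not identically zero. So no smoothness of the test function can improve the rate.

These lower bounds concern two trajectories under \eqref{eq:H}, coupled as in \eqref{eq:XN}, or one trajectory with $f(x)=a|x|$ and $v_0=0$. We do not claim that the logarithmic rate is optimal for one trajectory under \eqref{eq:H}. Nor do we claim that the estimators of \cite{BBE} need $N$ to be exponentially large.

\section{Proof of Theorem \ref{T1}: upper bound}\label{sec:T1}

Since $f$ grows at most linearly, both generators map $z^4$ to at most $C-\alpha z^4$. Fourth moments are therefore bounded uniformly in $N$ and $t$. Cut time into blocks $(kh,(k+1)h]$. By the Burkholder--Davis--Gundy inequality, the oscillation of each process over a block has fourth moment at most $Ch^2$.

\emph{Step 1. The coupling.} Let $\mathcal F_k$ be generated by both noises up to time $kh$. The four numbers $f(X^{N,x_i}_{kh})$, $f(\bar X^{x_i}_{kh})$ and $0$ delimit at most four intervals. For such an interval $J$, consider the masses
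$$P_J=h\sum_j(\pi^j_+-\pi^j_-)\big((kh,(k+1)h]\times J\big),\qquad G_J=\sqrt2\,W\big((kh,(k+1)h]\times J\big).$$
We realize them with one Brownian motion, as $G_J=B_{2h|J|}$ and $P_J=B_\vartheta$. Here $\vartheta$ is the time $B$ needs to make an independent Poisson number, of mean $2|J|/h$, of successive displacements $\pm h$. Then $\E\vartheta=2h|J|$ and $\operatorname{Var}\vartheta\le Ch^3|J|$. Conditionally on $\mathcal F_k$, this gives
$$\E(P_J-G_J)^2=\E\big|\vartheta-2h|J|\big|\le Ch^{3/2}|J|^{1/2}.$$
We do this independently for the different intervals. We then complete each noise on the block according to its conditional law given these masses. Each noise has the correct law.

\emph{Step 2. One block.} Fix $i$, and write $Z_k=X^{N,x_i}_{kh}-\bar X^{x_i}_{kh}$ and $Z_{k+1}=e^{-\alpha h}Z_k+\xi_k$. Then $\xi_k$ is a difference of stochastic integrals over the block, so $\E[\xi_k|\mathcal F_k]=0$ and $\E|\xi_k|^3\le Ch^{3/2}$.

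Freezing both integrands at time $kh$ costs $O(h^{3/2})$ in mean square, because $f$ is Lipschitz. Replacing each $P_J$ by $G_J$ costs the same. What remains is a white noise mass with conditional variance $2h|f(X^{N,x_i}_{kh})-f(\bar X^{x_i}_{kh})|$. Thus
$$\E[\xi_k^2|\mathcal F_k]\le Ch|Z_k|+R_k,\qquad R_k\ge0,\quad\E R_k\le Ch^{3/2}.$$

\emph{Step 3. Conclusion.} Let $\eta=h^{1/8}$, and define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=(|z|+\eta)^{-1}-(|z|+1)^{-1}$. This function is even and convex, and $\Psi''$ is $\eta^{-2}$-Lipschitz. Since $\Psi'(\sqrt\eta)=\frac12\ln(1/\eta)$,
\begin{equation}\label{eq:YW}
|z|\le\sqrt\eta+C\,\Psi(z)/\ln N .
\end{equation}
Convexity gives $\Psi(e^{-\alpha h}z)\le e^{-\alpha h}\Psi(z)$. By Taylor's formula,
$$\E[\Psi(Z_{k+1})|\mathcal F_k]\le e^{-\alpha h}\Psi(Z_k)+R_k',\qquad R'_k\ge0,\quad \E R_k'\le Ch+Ch^{3/2}\eta^{-2}\le Ch .$$
Hence $\sup_k\E\Psi(Z_k)\le C$. Optional stopping also gives $\P(\max_{kh\le T}\Psi(Z_k)\ge m)\le CT/m$ for $m>0$. Both claims now follow from \eqref{eq:YW} and the bound on the oscillations. \qed

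\section{Proof of Theorem \ref{T2}: amplification}\label{sec:T2}

We work with $Y=Y^N$, and $\sigma_N$ and $\ell_N$ now refer to $Y$. Set
$$\eps=\frac{\alpha h}{2a},\qquad L=\ln\frac1\eps\sim\frac12\ln N .$$

\emph{A change of time.} Run $r=|Y|/h$ with the clock $ds=2aN|Y_t|\,dt$. In this clock, $r$ decreases at speed $\eps$ and jumps to each of $r+1$ and $|r-1|$ at rate $1/2$. It is absorbed when it drifts down to $0$, which means that $Y$ never jumps again. Real time is recovered from
\begin{equation}\label{eq:clock}
dt=\frac\eps\alpha\,\frac{ds}{r}.
\end{equation}

\emph{Excursions.} Let $S$ be the continuous-time simple symmetric random walk with jump rate one, started at $0$. Define
$$\cE_s=1+S_s-\eps s,\qquad\tau=\inf\{s:\cE_s\le0\},\qquad\Omega=-\cE_\tau\in[0,1),\qquad\Theta=\int_0^\tau\frac{ds}{1+\cE_s}.$$
We write $\E_z$ when $\cE$ starts from $z>0$ instead of $1$. Let $\tau_0$ be the hitting time of $-1$ by $S$. We use the following classical facts \cite{feller}:
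\begin{itemize}
\item the density of $\tau_0$ is of exact order $(1+s)^{-3/2}$;
\item $\P(\tau_0>\phi)=e^{-\phi}(I_0(\phi)+I_1(\phi))$.
\end{itemize}

After an upward jump from a position $w$, the process $r$ follows $w+\cE_s$ for $s<\tau$, and is then at $|w-\Omega|$. We cut out these excursions one after the other. What remains is a process $(w_u)_{u\ge0}$, with $w_0=\delta_N/h$ and the following dynamics:
\begin{itemize}
\item it decreases at speed $\eps$;
\item at rate $1/2$, it jumps to $|w-1|$;
\item at the times $u_i$ of a Poisson process of rate $1/2$, it jumps to $|w-\Omega_i|$, where the excursions $(\cE^i,\tau_i,\Omega_i,\Theta_i)$ are i.i.d.
\end{itemize}
Once in $[0,1]$, this process stays there. Let $\zeta$ be its hitting time of $0$, which almost surely occurs through the drift. Let $\zeta^*$ be its last jump time before $\zeta$, or $0$ if there is none. We continue the marked Poisson processes after $\zeta$. By \eqref{eq:clock}, the real time corresponding to $u<\zeta$ is
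\begin{equation}\label{eq:tu}
\st(u)=\frac\eps\alpha\bigg[\int_0^u\frac{du'}{w_{u'}}+\sum_{u_i\le u}\int_0^{\tau_i}\frac{ds}{w_{u_i-}+\cE^i_s}\bigg].
\end{equation}
This tends to infinity as $u\uparrow\zeta$, and we put $\st(u)=\infty$ for $u\ge\zeta$.

For $R\in(0,\infty]$, let $U$ be the first $u_i$ with $\sup_{s<\tau_i}\cE^i_s>R$. It is exponential with rate $\mu=\frac12\P(\sup_{s<\tau}\cE_s>R)$. We take either $R=\infty$ and $\beta=0$, or
$$hR\to y>0\qquad\text{and}\qquad\beta=\frac1{e^{\alpha y/a}-1}.$$

Call a sequence of starting points $w_0\in(0,1]$ \emph{generic} if $\dist(w_0,\Z)/\eps\to\infty$. Call it \emph{admissible} in the following three cases:
\begin{itemize}
\item it is generic, and then $\rho=1$;
\item $w_0=1$, and then $\rho=1/2$;
\item $w_0/\eps\to\phi<\infty$, and then $\rho=\P(\tau_0\le\phi)$.
\end{itemize}
Since $w_0/\eps=2aN\delta_N/\alpha$, this covers regimes (a) and (b). The theorem follows from the next three propositions.

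\begin{proposition}\label{P1}
If $w_0$ is admissible, then for every $q>0$,
$$\E\big[e^{-q\eps\zeta}\1_{\{\zeta<U\}}\big]\longrightarrow1-\rho+\frac{\rho}{1+q+\beta}.$$
In particular, $\eps\zeta$ converges in law to $(1-\rho)\delta_0+\rho\,\mathrm{Exp}(1)$.
\end{proposition}

\begin{proposition}\label{P2}
Let $w_0$ be admissible and $M<\infty$. Let $q=1$, or, if $w_0$ is generic, let $q\in\{1,L\}$. Then
$$\sup_{u\le\zeta^*\wedge M/(q\eps)}\big|\alpha\,\st(u)-2L\eps u\big|=o_\P(L/q).$$
Moreover $\zeta-\zeta^*=O_\P(L)$.
\end{proposition}

\begin{proposition}\label{P3}
We have $\E\sigma_N\le C\delta_N(1+\ln_+(1/\delta_N))$. In regime (c), the entrance point $w_*=Y_{\sigma_N}/h$ satisfies $\dist(w_*,\Z)/\eps\to\infty$ in probability.
\end{proposition}

We need the following estimates on one excursion. They are proved in Appendix \ref{sec:B}.

\begin{lemma}\label{L1}$ $
\begin{itemize}
\item[(i)] $\Omega\le\min(1,\eps\tau_0)$, and $\Omega=\eps\tau_0$ if $\tau_0<1/\eps$. In particular $\E\Omega\le C\sqrt\eps$.
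\item[(ii)] $\E\Theta=2L+O(1)$, $\E\Theta^2\le C/\eps$, and $\E_z\Theta\le C(1+z)\big(1+\ln_+\frac1{\eps(1+z)}\big)$ for $z>0$.
\item[(iii)] $\E\int_0^\tau(1-\cE_s)_+ds\le C\sqrt\eps$. For $0<w\le1$, the nonnegative variable $\int_0^\tau\frac{ds}{w+\cE_s}-\Theta$ has mean at most $C+C\sqrt\eps/w$.
\item[(iv)] $\mu/\eps\to\beta$.
\end{itemize}
\end{lemma}

\subsection{Proof of Proposition \ref{P1}}

Let $\lambda>0$ and $\Pi=\frac12\delta_1+\frac12\P(\Omega\in\cdot\,,\ \sup_{s<\tau}\cE_s\le R)$, a measure of mass $1-\mu$. Put
$$\cL\varphi(z)=\eps\varphi'(z)+(1+\lambda)\varphi(z)-\int\varphi(z-\gamma)\Pi(d\gamma),\qquad
\kappa(\xi)=1+\lambda+i\eps\xi-\int e^{-i\xi\gamma}\Pi(d\gamma).$$
Thus $\kappa$ is the Fourier symbol of $\cL$. If $\varphi$ is \emph{even} and Lipschitz, the reflection at zero has no effect on $\varphi(w_u)$. So
\begin{equation}\label{eq:mart}
e^{-\lambda u}\varphi(w_u)\1_{\{u<U\}}+\int_0^{u\wedge U}e^{-\lambda u'}\cL\varphi(w_{u'})\,du',
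\end{equation}
stopped at $\zeta$, is a martingale.

Define the renewal density
$$V=\sum_{m\ge0}V_0^{*(m+1)}*\Pi^{*m},\qquad V_0(z)=\eps^{-1}e^{-(1+\lambda)z/\eps}\1_{\{z\ge0\}}.$$
It is nonnegative, integrable and supported on $\R_+$, and $\cL V=\delta_0$ in the sense of distributions. Hence $V$ has bounded variation and Fourier transform $1/\kappa$.

Let $\check V(z)=V(-z)$ and $k=V*\check V$. The function $k$ is even, nonnegative, bounded and Lipschitz. Moreover $\cL k=\check V$, which vanishes on $(0,\infty)$. Taking $\varphi=k$ in \eqref{eq:mart} gives the exact formula
\begin{equation}\label{eq:exact}
\E\big[e^{-\lambda\zeta}\1_{\{\zeta<U\}}\big]=\frac{k(w_0)}{k(0)},\qquad k(z)=\frac1{2\pi}\int_\R\frac{e^{i\xi z}}{|\kappa(\xi)|^2}\,d\xi .
\end{equation}
The next lemma, proved in Appendix \ref{sec:A}, separates the low and high frequencies in this integral.

\begin{lemma}\label{L2}
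Suppose that $\lambda+\mu\to0$. There are functions $\chi=\chi_N$ such that, uniformly in $|z|\le2$,
$$k(z)=\frac{1+o(1)}{\lambda+\mu}+\frac{\chi(z)}\eps,$$
with $\|\chi\|_\infty\le C$ and $\|\chi\|_{L^6(\R)}\le C\eps^{1/6}$. Furthermore:
\begin{itemize}
\item $\chi(z_N)\to\P(\tau_0>\phi)$ if $z_N/\eps\to\phi\in[0,\infty)$;
\item $\chi(1)\to1/2$;
\item $\chi(z_N)\to0$ if $|z_N|\le2$ and $\dist(z_N,\Z)/\eps\to\infty$.
\end{itemize}
\end{lemma}

Take $\lambda=q\eps$. By Lemma \ref{L2} and Lemma \ref{L1}(iv),
$$\eps k(w_0)\to\frac1{q+\beta}+1-\rho,\qquad\eps k(0)\to\frac1{q+\beta}+1 .$$
The ratio of these limits is the one claimed. \qed

\subsection{Proof of Proposition \ref{P2}}

Take $R=\infty$ and $\lambda=q\eps$, and put $\bar u=\zeta\wedge M/\lambda$. We show that each of the two terms in brackets in \eqref{eq:tu} equals $Lu+o_\P(L/\lambda)$, uniformly in $u\le\zeta^*\wedge\bar u$.

\emph{Step 1. Solving $\cL\Phi=g$.} Let $g\ge0$ be Lipschitz and nonincreasing on $\R_+$, and zero on $[1,\infty)$. Define an even function $\nu\ge0$, supported on $[-1,1]$, by
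$$\nu(z)=-\eps g'(z)+\lambda g(z)+\int\big(g(z)-g(z+\gamma)\big)\Pi(d\gamma),\qquad z>0 .$$
Then $\Phi=k*\nu$ is even, nonnegative and Lipschitz. For $z>0$, the identity $\cL V=\delta_0$ gives
$$\cL\Phi(z)=\int_0^\infty V(z')\nu(z+z')\,dz'=g(z).$$
By direct integration and by Lemma \ref{L2}, uniformly in $w\in[0,1]$,
\begin{equation}\label{eq:Phi}
\int\nu=2\eps g(0)+(1+2\lambda)\int_0^1g+\E\int_0^\Omega g,\qquad
\eps\Phi(w)=\frac{1+o(1)}q\int\nu+\chi*\nu(w).
\end{equation}

\emph{Step 2. The main part of $1/w$.} Let $b=\eps L$, and apply Step 1 to $g_1(z)=\big(\frac1{z+b}-\frac1{1+b}\big)_+$. We have $\E\int_0^\Omega g_1\le\E\ln(1+\tau_0)<\infty$, so $\int\nu=L(1+o(1))$. Also $\nu(z)\le C/(|z|+b)$, so H\"older's inequality gives
$$|\chi*\nu|\le\|\chi\|_6\|\nu\|_{6/5}\le C(\eps/b)^{1/6}\to0 .$$
Since $q\le L$, it follows that $\lambda\Phi=L(1+o(1))$ uniformly on $[0,1]$.

Put $\tilde\Phi=\Phi-L/\lambda$, which is $o(L/\lambda)$ on $[0,1]$. The generator of $w$ is $\lambda-\cL$, so
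$$\mathcal M_u=\tilde\Phi(w_u)-\tilde\Phi(w_0)-\int_0^u(\lambda\Phi-g_1)(w_{u'})\,du'$$
is a martingale up to $\bar u$. Taking expectations gives $\E\int_0^{\bar u}g_1(w_u)\,du\le CL/\lambda$. Dynkin's formula for $\tilde\Phi^2$ then gives
$$\E\mathcal M_{\bar u}^2=\E\tilde\Phi^2(w_{\bar u})-\tilde\Phi^2(w_0)-2\E\int_0^{\bar u}\tilde\Phi\,(\lambda\Phi-g_1)(w_u)\,du=o(L^2/\lambda^2).$$
By Doob's inequality, $\int_0^ug_1(w_{u'})\,du'=Lu+o_\P(L/\lambda)$ uniformly in $u\le\bar u$.

\emph{Step 3. The rest of $1/w$.} Let $\bar g(z)=\frac b{(z+\eps)(z+b)}$, and apply Step 1 to $g_2=(\bar g-\bar g(1))_+$. Now $\nu(z)\le C\bar g(|z|)\le C/(|z|+\eps)$, and $\int\nu\le C\ln L$. Splitting the convolution at $|z|=K\eps$, we get for every $K\ge0$
$$|\chi*\nu(w_0)|\le C\ln(1+K)\sup_{|z|\le K\eps}|\chi(w_0-z)|+C(1+K)^{-1/6}.$$
So $\chi*\nu(w_0)$ is always bounded, and it tends to zero when $w_0$ is generic. In both cases of the proposition, \eqref{eq:Phi} yields $\Phi(w_0)=o(L/\lambda)$. By \eqref{eq:mart},
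$$\E\int_0^{\bar u}g_2(w_u)\,du\le e^M\Phi(w_0)=o(L/\lambda).$$

Fix $\eta>0$. Once $w\le\eta\eps$, it is absorbed without another jump with probability at least $e^{-\eta}$. So, outside an event of probability at most $\eta$, we have $w_u>\eta\eps$ for all $u<\zeta^*$. For $\eta\eps\le w\le1$,
\begin{equation}\label{eq:1w}
0\le1/w-g_1(w)\le C_\eta\big(1+g_2(w)\big).
\end{equation}
As $\eta$ is arbitrary, this settles the first term of \eqref{eq:tu}.

\emph{Step 4. The excursions.} By Lemma \ref{L1}(ii), the compound Poisson process $\sum_{u_i\le u}\Theta_i$ has mean $(L+O(1))u$. Its variance at time $M/\lambda$ is at most $C/(\lambda\eps)=Cq/\lambda^2=o(L^2/\lambda^2)$. By Doob's inequality, it equals $Lu+o_\P(L/\lambda)$ uniformly in $u\le M/\lambda$.

It remains to replace $\Theta_i$ by the integral in \eqref{eq:tu}. By Step 3 we may keep only the excursions with $w_{u_i-}\ge\eta\eps$. By Lemma \ref{L1}(iii), the compensation formula and \eqref{eq:1w}, the total error has mean at most
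$$C\,\E\int_0^{\bar u}\Big(1+\frac{\sqrt\eps}{w_u}\1_{\{w_u\ge\eta\eps\}}\Big)du\le\frac{C}\lambda+C_\eta\frac{\sqrt\eps\,L}\lambda=o(L/\lambda).$$

Finally, $\eps\zeta$ is tight by Proposition \ref{P1}. The longest spacing of a rate one Poisson process on $[0,C/\eps]$ is $O_\P(L)$. Hence $\zeta-\zeta^*=O_\P(L)$. \qed

\subsection{Proof of Proposition \ref{P3}}

We may assume $w_0>1$. Before $\sigma_N$, the process $r-1$ is a copy of $\cE$ started from $w_0-1$. By \eqref{eq:clock}, $\sigma_N$ has the law of $\eps\Theta/\alpha$ under this initial condition. Lemma \ref{L1}(ii) gives the first claim.

Until it enters $(0,1]$, we have $w_u=w_0-H_u$. Here $H$ is a subordinator with drift $\eps$ and jumps $\gamma_1,\gamma_2,\dots$ of law $\Pi$ (with $R=\infty$), occurring at rate one. Thus $1-w_*=\mathcal O(w_0-1)$, where $\mathcal O(z)$ is the overshoot of $H$ at level $z$.

Fix $K\ge1$ and let $A=[0,K\eps]\cup[1-K\eps,1]$. Consider the levels $z$ in a given unit interval for which $\mathcal O(z)\in A$. The drift contributes $\eps$ to their Lebesgue measure per unit of time, and each jump contributes at most $2K\eps$. Since $H$ makes unit jumps at rate $1/2$, their expected measure is at most $CK\eps$.

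Now fix $m\ge1$, and let $G$ be the time of the $m$-th jump of $H$. Its density is at most $C/\sqrt m$. It is independent of the $\gamma_i$ and of the overshoot function $\mathcal O'$ of $H_{G+\cdot}-H_G$. If $w_0>m+2$ and $\eps G\le1$, then
$$\mathcal O(w_0-1)=\mathcal O'\Big(w_0-1-\sum_{i\le m}\gamma_i-\eps G\Big).$$
Integrating first with respect to $G$ gives $\P(1-w_*\in A)\le CK/\sqrt m+\P(\eps G>1)$. Let $N\to\infty$, and then $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{T2}}

Suppose first that $w_0$ is admissible. Propositions \ref{P1} and \ref{P2}, with $q=1$, give
\begin{equation}\label{eq:realtime}
\sup_{u\le\zeta^*}\Big|\frac{\alpha\,\st(u)}{\ln N}-\eps u\Big|\xrightarrow{\ \P\ }0,\qquad\eps(\zeta-\zeta^*)\xrightarrow{\ \P\ }0 .
\end{equation}
Since $\st(\zeta^*-)\le\ell_N\le\st(\zeta^*)$, the limit law of $\alpha\ell_N/\ln N$ is that of $\eps\zeta$.

Take $R=y/h$. During the $i$-th excursion, $\cE^i\le r\le\cE^i+1$. By Lemma \ref{L1}(iv), replacing $R$ by $R-1$ changes $U$ with probability $o(1)$. So, outside an event of vanishing probability, $|Y|$ exceeds $y$ if and only if $U<\zeta$. In that case it first does so between the times $\st(U-)$ and $\st(U)$.

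By the lack of memory of $U$ at the stopping time $\zeta$, and by Proposition \ref{P1},
$$\E\big[e^{-q\eps U}\1_{\{U<\zeta\}}\big]=\frac\mu{\mu+q\eps}\Big(1-\E\big[e^{-q\eps\zeta}\1_{\{\zeta<U\}}\big]\Big)\longrightarrow\frac{\rho\beta}{1+\beta+q}.$$
The variables $\eps U$ are tight. Hence, for $M\in(0,\infty]$,
$$\P(\eps U\le M,\ U<\zeta)\longrightarrow\frac{\rho\beta}{1+\beta}\big(1-e^{-(1+\beta)M}\big).$$
We have $\beta/(1+\beta)=e^{-\alpha y/a}$ and $1+\beta=(1-e^{-\alpha y/a})^{-1}$. With \eqref{eq:realtime}, this proves \eqref{eq:T2} for $Y$.

In regime (c), we apply the strong Markov property at $\sigma_N$. By Proposition \ref{P3}, $\sigma_N$ is tight and the new starting point is generic in probability. The above limits hold along every generic sequence, so they hold here with $\rho=1$.

Finally, with probability tending to one, $Y$ has no jump after $T=(\ln N)^2$. By Proposition \ref{P0}, $D^N$ and $Y$ then coincide forever, again with probability tending to one. \qed

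\section{Proof of Theorem \ref{T3}: weak error}\label{sec:T3}

By Proposition \ref{P0}, it is enough to treat $Y=Y^N$. The error comes from the jumps across zero, which are measured by
$$\Lambda(t)=\E\int_0^t2aN|Y_{t'}|\,\big(h-|Y_{t'}|\big)_+\,dt' .$$
We write $\Lambda_{w_0}$ for the same function when $Y_0=hw_0$.

\begin{proposition}\label{P4}
For each $t>0$, $\ln N\,\Lambda_{w_0}(t)$ is bounded uniformly in $w_0\in(0,1]$. If $w_0$ is generic, it converges to $at$.
\end{proposition}

\begin{proof}
Let $u(t)=\inf\{u:\st(u)>t\}$, a stopping time smaller than $\zeta$. By \eqref{eq:tu}, $\alpha\,\st(u)\ge\eps\sum_{u_i\le u}\Theta_i$. Over an interval of length $2\alpha t/(\eps L)$, the right side has an increment with mean $2\alpha t+o(1)$ and variance $O(1/L)$. For large $N$, these independent increments exceed $\alpha t$ with probability at least $1/2$. Therefore $\eps Lu(t)$ has exponential tails, uniformly in $N$ and $w_0$.

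If $w_0$ is generic, then $\eps L\zeta^*\to\infty$ in probability. Proposition \ref{P2} with $q=L$ gives $\eps Lu(t)\to\alpha t/2$ in probability, and hence in mean.

In the clock $s$, the integrand of $\Lambda$ is $h(1-r)_+$. By Lemma \ref{L1}(iii) and the compensation formula,
$$\Lambda_{w_0}(t)=h\,\E\int_0^{u(t)}(1-w_u)\,du+O\big(h\sqrt\eps\,\E u(t)\big).$$
The generator of $w$ maps the identity function to $\frac12-w+O(\sqrt\eps)$ on $(0,1]$. By Dynkin's formula,
$$\Lambda_{w_0}(t)=h\big(\tfrac12+O(\sqrt\eps)\big)\E u(t)+O(h).$$
Both claims follow, since $\alpha h/\eps=2a$ and $2L\sim\ln N$.
\end{proof}

\emph{Step 1. An approximate martingale.} Fix $\theta>0$ and write $\psi_t=\psi_t(\theta)$, so that $\psi'=-\alpha\psi-a\psi^2$. Let $F_\pm(t',y)=\exp(-\psi_{t-t'}\,y_\pm)$, where $y_\pm=\max(\pm y,0)$. Uniformly in $t'\le t$ and $y\in\R$,
\begin{equation}\label{eq:F}
(\partial_{t'}+A^N)F_\pm(t',y)=-\psi_{t-t'}\,aN|y|\,(h-|y|)_++O(h).
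\end{equation}
Indeed, for $|y|\ge h$ the left side is $O(h^2)$ by the equation for $\psi$. For $|y|<h$, expand the exponential to first order and note that the second difference of $y_\pm$ is $h-|y|$.

\emph{Step 2. Convergence of $\sigma_N$.} Apply \eqref{eq:F} to $F_+$ up to the time $t\wedge\sigma_N$. We obtain
$$e^{-\delta\psi_t(\theta)}=\P(\sigma_N\le t)+\E\big[e^{-\theta Y_t}\1_{\{\sigma_N>t\}}\big]+O(h).$$
Letting $N\to\infty$ and then $\theta\to\infty$ gives $\limsup\P(\sigma_N\le t)\le\P(\bar\sigma\le t)$.

In the other direction, let $t'>0$ and $0<y<1$. The left side above is at least $\P(\bar\sigma\le t)$. The Markov property at time $t$ and Proposition \ref{P3} give
$$\P(\bar\sigma\le t)\le\liminf\P(\sigma_N\le t+t')+Cy\big(1+\ln(1/y)\big)/t'+e^{-\theta y}.$$
Let $\theta\to\infty$, and then $y\to0$. It follows that $\sigma_N\to\bar\sigma$ in law.

\emph{Step 3. Conclusion.} The strong Markov property gives $\Lambda(t)=\E\Lambda_{w_*}((t-\sigma_N)_+)$. The convergence in Proposition \ref{P4} is locally uniform in $t$, by monotonicity. With Proposition \ref{P3} and Step 2, we get
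$$\ln N\,\Lambda(t)\longrightarrow a\,\E(t-\bar\sigma)_+\qquad\text{for every }t>0 .$$
Now apply \eqref{eq:F} to $F_-$, and use $a\int_0^t\psi_{t'}\,dt'=\ln(1+\theta c_t)$. This yields
$$\ln N\,\E\big[1-e^{-\theta(Y_t)_-}\big]=\frac{\ln N}2\int_0^t\psi_{t-t'}\,d\Lambda(t')+o(1)\longrightarrow\frac12\E\ln\big(1+\theta c_{(t-\bar\sigma)_+}\big).$$
By Frullani's integral, the limit equals $\int_0^\infty(1-e^{-\theta y})\,m(dy)$, where
$$m(dy)=\frac1{2y}\,\E\big[e^{-y/c_{t-\bar\sigma}}\1_{\{\bar\sigma<t\}}\big]dy .$$
Subtract the results for $\theta+1$ and $\theta$. The finite measures $\ln N\,(1-e^{-y})\,\P((Y_t)_-\in dy)$ then have convergent Laplace transforms on $[0,\infty)$. So they converge weakly to $(1-e^{-y})\,m(dy)$, which has no atom at zero.

The function $g(-y)/(1-e^{-y})$ is bounded and continuous on $(0,\infty)$. Integrating it proves the theorem, since $\E g(\bar D_t)=0$. \qed

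\appendix
\section{Proof of Lemma \ref{L2}: Fourier estimates}\label{sec:A}

We define
$$\chi(z)=\frac\eps{2\pi}\int_{|\xi|>\pi}\frac{e^{i\xi z}}{|\kappa(\xi)|^2}\,d\xi .$$

\emph{Step 1. Low frequencies.} Put $\lambda'=\lambda+\mu$. By Lemma \ref{L1}(i),
$$\kappa(\xi)=\lambda'+\tfrac12(1-e^{-i\xi})+O(\sqrt\eps|\xi|).$$
So $|\kappa(\xi)|^2=(1+o(1))(\lambda'^2+\sin^2(\xi/2))$ uniformly on $[-\pi,\pi]$. On this interval, the measures $\lambda'd\xi/[2\pi(\lambda'^2+\sin^2(\xi/2))]$ converge weakly to $\delta_0$. The low frequencies therefore contribute $(1+o(1))/\lambda'$ to $k(z)$, uniformly in $|z|\le2$.

\emph{Step 2. A bound at high frequencies.} Write $\xi=2\pi m+\theta$ with $|\theta|\le\pi$ and $m\in\Z\setminus\{0\}$. Let $\omega=\eps\xi$, so that $|\omega|\ge\pi\eps$. We have
$$\operatorname{Re}\kappa(\xi)\ge\tfrac12(1-\cos\theta)+\tfrac14\E[1-\cos\xi\Omega].$$
Suppose $|\omega|\le2$. On the event $1\le|\omega|\tau_0\le3$ we have $\tau_0<1/\eps$, and hence $\xi\Omega=\omega\tau_0$. This event has probability at least $c|\omega|^{1/2}$. If instead $|\omega|\ge2$, then $|\operatorname{Im}\kappa|\ge|\omega|/2$. In all cases,
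$$|\kappa(\xi)|^{-2}\le C\,Q(\theta,\omega),\qquad Q(\theta,\omega)=\big(\theta^2+|\omega|^{1/2}+|\omega|\big)^{-2}.$$
Near $\omega=0$ we have $\int Q^pd\theta=O(|\omega|^{1/4-p})$ for $p\ge1$. Thus $Q$ belongs to $L^1$ and $L^{6/5}$ of $[-\pi,\pi]\times\R$.

\emph{Step 3. Passage to the limit.} For $(\theta,\omega)\in[-\pi,\pi]\times\R$, let $m$ be the integer nearest to $\omega/(2\pi\eps)$. Set $Q_N(\theta,\omega)=|\kappa(2\pi m+\theta)|^{-2}$ if $m\ne0$, and $Q_N(\theta,\omega)=0$ otherwise. Step 2 gives $Q_N\le CQ$. Hence $\|\chi\|_\infty\le C$, and the Hausdorff--Young inequality gives
$$\|\chi\|_6\le C\eps\Big(\frac1\eps\iint Q_N^{6/5}\Big)^{5/6}\le C\eps^{1/6}.$$
By Lemma \ref{L1}(i), $Q_N$ converges for $\omega\neq0$ to $|\kappa_0|^{-2}$, where
$$\kappa_0(\theta,\omega)=1+i\omega-\tfrac12e^{-i\theta}-\tfrac12\E e^{-i\omega\tau_0}.$$
By dominated convergence, this also holds in $L^1$.

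Write $z=j+\eps\phi$ with $j\in\Z$ and $|\eps\phi|\le1/2$. Integrating in $\omega$ over each interval where $m$ is constant, we get
$$\frac{\sin\pi\eps\phi}{\pi\eps\phi}\,\chi(z)=\frac1{4\pi^2}\iint e^{i\theta z+i\omega\phi}Q_N\,d\theta\,d\omega=\chi_0(z,\phi)+o(1)$$
uniformly in $z$, where
$$\chi_0(z,\phi)=\frac1{4\pi^2}\iint\frac{e^{i\theta z+i\omega\phi}}{|\kappa_0|^2}\,d\theta\,d\omega .$$
By the Riemann--Lebesgue lemma, $\chi_0$ is continuous and vanishes at infinity. This proves the third limit of the lemma. For the other two, it remains to compute $\chi_0(0,\phi)$ and $\chi_0(1,0)$.

\emph{Step 4. The constants.} For integers $n\ge0$, let $p_s(n)=\P(S_s=n,\ \tau_0>s)$. The killed walk has a symmetric kernel. Hence $\frac12p_s(n)$ is the density of the passage time from $n$ to $-1$, which is a sum of $n+1$ independent copies of $\tau_0$.

Put $\varsigma=\E e^{-i\omega\tau_0}$. Conditioning on the first jump gives $\varsigma+1/\varsigma=2(1+i\omega)$. For $\omega\ne0$, it follows that
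$$\sum_{n\ge0}e^{-in\theta}\int_0^\infty e^{-i\omega s}p_s(n)\,ds=\frac{2\varsigma}{1-\varsigma e^{-i\theta}}=\frac1{\kappa_0(\theta,\omega)}.$$
By Plancherel's theorem, for $\phi\ge0$ and $j\in\{0,1\}$,
$$\chi_0(j,\phi)=\sum_{n\ge0}\int_0^\infty p_s(n)\,p_{s+\phi}(n+j)\,ds .$$
For $j=0$, the Chapman--Kolmogorov equation gives
$$\chi_0(0,\phi)=\int_0^\infty p_{2s+\phi}(0)\,ds=\P(\tau_0>\phi).$$
For $j=1$, the forward equation gives
$$\frac d{ds}\sum_np_s(n)^2=2\sum_np_s(n)p_s(n+1)-2\sum_np_s(n)^2 .$$
Integrating over $s\ge0$, we find $-1=2\chi_0(1,0)-2\chi_0(0,0)$. Since $\chi_0(0,0)=1$, we conclude that $\chi_0(1,0)=1/2$. \qed

\section{Proof of Lemma \ref{L1}: a priori estimates}\label{sec:B}

For $s<1/\eps$, the inequality $\cE_s\le0$ is equivalent to $S_s\le-1$. So $\tau=\tau_0$ and $\Omega=\eps\tau_0$ when $\tau_0<1/\eps$. Otherwise $\Omega<1\le\eps\tau_0$. The tail of $\tau_0$ gives the bound on $\E\Omega$, which proves (i).

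For (ii) and (iii), let $\Gamma_z$ be the expected occupation measure of $\cE$ before $\tau$, starting from $z$. For integers $j\ge0$, put
$$G_z(j)=\int\big(1-|z'-j|\big)_+\,\Gamma_z(dz').$$
The integrands form a partition of unity on $\R_+$. Dynkin's formula, applied to $z'\mapsto z'$ and to $z'\mapsto z'\wedge j$, gives
$$\eps\,\E_z\tau=z+\E_z\Omega,\qquad z\wedge j+\E_z\Omega=\eps\,\Gamma_z((0,j))+\tfrac12G_z(j).$$
Thus $G_z(j)\le2(z\wedge j+1)$, and in particular $\Gamma_1((0,j))\le Cj$. Inserting this bound in the second identity, we get
$$G_1(0)=O(\sqrt\eps),\qquad G_1(j)=2+O(\sqrt\eps+\eps j)\quad(j\ge1).$$
The positions above $1/\eps$ contribute at most $C\eps\,\E_z\tau\le C(1+z)$ to $\E_z\Theta$. Consequently
$$\E\Theta=\sum_{j\le1/\eps}\frac{G_1(j)}{1+j}+O(1)=2L+O(1),\qquad
\E_z\Theta\le C\sum_{j\le1/\eps}\frac{z\wedge j+1}{1+j}+C(1+z).$$
The second bound gives the last claim of (ii). By the Markov property,
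$$\E\Theta^2=2\int\frac{\E_z\Theta}{1+z}\,\Gamma_1(dz)\le C\int\Big(1+\ln_+\frac1{\eps(1+z)}\Big)\Gamma_1(dz)\le\frac C\eps .$$

The first claim of (iii) is the estimate on $G_1(0)$. The second follows by integrating against $\Gamma_1$ the inequality
$$0\le\frac1{w+z}-\frac1{1+z}\le\frac3{(1+z)^2}+\frac{2(1-z)_+}w,\qquad z>0 .$$

Claim (iv) is trivial for $R=\infty$. Otherwise, let $\vartheta>0$ solve $\cosh\vartheta-1=\eps\vartheta$. Then $\vartheta\sim2\eps$, so $\vartheta R\to\alpha y/a$. The process $\exp(\vartheta\cE_s)$ is a martingale. Stopping it when $\cE$ leaves $(0,R]$ gives
$$e^\vartheta-1=2\mu\big(e^{\vartheta(R+O(1))}-1\big)+O(\vartheta\,\E\Omega).$$
Hence $\mu/\eps\to1/(e^{\alpha y/a}-1)$. \qed

\end{document}
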